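# Sharp Convergence Rates of KKT-Tracking for Top-k Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study KKT-Tracking, the greedy rule proposed by Wang, Yang and You for allocating samples in top-$k$ arm identification with rewards from a one-parameter exponential family. They conjectured that its optimality gap decays like $1/t$. We determine the worst-case convergence exponent for every family. It equals $\min\{1,2\rho_{\mathcal F}\}$, where $\rho_{\mathcal F}$ is an explicit measure of how far samples from two arms complement each other. The conjecture holds for Gaussian, Bernoulli, Poisson, gamma, negative binomial and inverse Gaussian rewards, for every $k$ and every instance. For these families, the relative gap is also at most $5K(2+\log t)/t$ at every iteration, whatever the means of the $K$ arms. The conjecture is false in general: within a single family, the rule can be slower than any given power of $t$. The slowdown carries over to the stopping time of the Thompson sampling version of the rule.

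## 1 Introduction

In top-$k$ arm identification, a player samples $K$ unknown distributions in order to find the $k$ with the largest means. The number of samples needed at high confidence is governed by a max-min problem over allocations of sampling effort [8, 16]. The same problem governs the rate at which the posterior concentrates on the correct answer [14, 16]. An efficient algorithm has to steer its allocation toward the solution.

Track-and-Stop [8] does so by solving the allocation problem in every round. Gradient and game-based methods [5, 12] avoid this cost, with an optimization error of order $1/\sqrt t$. Wang, Yang and You [16] proved the same rate for their saddle point algorithm FWGA. They also proposed a simpler heuristic, KKT-Tracking. It finds the comparison supported by the least evidence and splits the next sample between its two arms in proportion to their contributions to that evidence. On the basis of Gaussian and Bernoulli experiments, they conjectured a rate of $1/t$ [16, Appendix D.1].

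The splitting rule is now known as information-directed selection. It has been proved asymptotically optimal for Gaussian best arm identification [17], and for thresholding and $\varepsilon$-best arm identification [13]. A different top-two rule is optimal for $k=1$ in exponential families [2]. For general $k$, Goldberger and Rudi [9] give a rule that attains at least half of the optimal posterior exponent, and note that the top-$k$ rules of [13, 17] have no such guarantee. These results do not settle the conjectured rate.

We show that the rate is decided by the elasticity of substitution, a notion from production theory [1], between the two arms in a comparison. When it is at most one, the loss of KKT-Tracking is bounded by the regret of Laplace's add-one predictor under logarithmic loss, which grows only logarithmically [3, Chapter 9]. When it exceeds two, an early imbalance can decay too slowly for the conjecture to hold. Similar thresholds are classical for stochastic approximation [4] and urn processes [7].

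The objective is not smooth, so bounds on averages do not directly control the current allocation. We first adapt the last-iterate argument of Shamir and Zhang [15], which loses a factor $\log t$. For subgradient methods this loss is unavoidable in high dimension [10], and the question of removing it in fixed dimension goes back to [11]. We remove it for KKT-Tracking by means of the Erdős–Szekeres theorem [6].

**Main contributions.**

1. We prove the $1/t$ conjecture for the standard reward families, together with a finite-time bound that does not depend on the means. Ties within the top or bottom set and vanishing dual variables are allowed.

2. We determine the worst-case convergence exponent of every one-parameter exponential family. This disproves the conjecture in general.

3. We bound the lower-order term in the stopping time when the means are learned. We show that on some instances it exceeds any given power $(\log(1/\delta))^{1-\varepsilon}$ with positive probability.

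## 2 Complementarity in the Top-k Allocation Problem

Fix a regular one-parameter canonical exponential family $\mathcal F$, parameterized by its mean. Let $V$ be its variance function and $d$ its Kullback–Leibler divergence. An instance is a mean vector $\theta$ with a unique set $\mathcal I$ of top-$k$ arms, where $1\le k<K$. Write $\mathcal J=[K]\setminus\mathcal I$, and let $\Sigma_K$ be the probability simplex.

**The optimal allocation problem.** For $n\in(0,\infty)^K$ and $(i,j)\in\mathcal I\times\mathcal J$, define

$$
C_{i,j}(n)=n_i\,d(\theta_i,\bar\theta)+n_j\,d(\theta_j,\bar\theta),\qquad \bar\theta=\frac{n_i\theta_i+n_j\theta_j}{n_i+n_j}.
$$

This function is concave and homogeneous of degree one, with partial derivatives $d(\theta_i,\bar\theta)$ and $d(\theta_j,\bar\theta)$ [16, Proposition A.1]. The allocation problem is

$$
\Gamma^*=\max_{\psi\in\Sigma_K}\Gamma(\psi),\qquad \Gamma(n)=\min_{i\in\mathcal I,\,j\in\mathcal J}C_{i,j}(n).
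$$

Its solution $\psi^*$ is unique and positive [17]. A pair is *active* if $C_{i,j}(\psi^*)=\Gamma^*$.

Let $h^{i,j}(n)\in\Sigma_K$ be supported on $\{i,j\}$, with entries $h^{i,j}_l(n)=n_l\,d(\theta_l,\bar\theta)/C_{i,j}(n)$. By [16, Theorem 3.5], there is a probability vector $\mu^*$ on the active pairs such that

$$
\psi^*=\sum_{i,j}\mu^*_{i,j}\,h^{i,j}(\psi^*).\tag{1}
$$

**The complementarity index.** For $\theta_j<x<\theta_i$, define

$$
r(\theta_i,\theta_j,x)=\frac{(\theta_i-x)(x-\theta_j)}{(\theta_i-\theta_j)V(x)}\left[\frac{\theta_i-x}{d(\theta_i,x)}+\frac{x-\theta_j}{d(\theta_j,x)}\right].\tag{2}
$$

Put $r_{i,j}(n)=r(\theta_i,\theta_j,\bar\theta)$, which depends on $n$ only through $n_i/n_j$. It is the reciprocal of the elasticity of substitution of $C_{i,j}$. A small value means that samples from one arm can replace samples from the other at an almost constant rate. The indices of an instance and of the family are

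$$
\rho(\theta)=\min_{(i,j)\text{ active}}r_{i,j}(\psi^*)>0,\qquad \rho_{\mathcal F}=\inf_{\theta^-<x<\theta^+}r(\theta^+,\theta^-,x).
$$

The following lemma strengthens the tangent-plane inequality for $C_{i,j}$.

**Lemma 2.1.** Let $0\le\rho\le1$ and $\alpha=1-\rho$. Let $m,n$ be positive vectors such that $r_{i,j}\ge\rho$ at all ratios between $m_i/m_j$ and $n_i/n_j$. With $h=h^{i,j}(n)$,

$$
\left(\frac{C_{i,j}(m)}{C_{i,j}(n)}\right)^{\alpha}\le\sum_l h_l\left(\frac{m_l}{n_l}\right)^{\alpha}\quad\text{if }\rho<1,\tag{3}
$$

$$
\log\frac{C_{i,j}(m)}{C_{i,j}(n)}\le\sum_l h_l\log\frac{m_l}{n_l}\quad\text{if }\rho=1.\tag{4}
$$

**Proposition 2.2.** We have $\rho_{\mathcal F}\ge1$ if either (a) $V$ is concave, or (b) the means are positive and $\log V(x)$ is a convex function of $\log x$.

Condition (a) covers Gaussian, Bernoulli, binomial and Poisson rewards. Condition (b) holds when the means are positive and $V$ is a polynomial with nonnegative coefficients. It covers exponential, gamma, geometric, negative binomial and inverse Gaussian rewards. We call all of these the *standard families*. The next example behaves differently.

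**Example 1.** Take the log-partition function $A(\eta)=e^\eta+\eta^2/2$. A reward is the sum of independent $\mathrm{Poisson}(e^\eta)$ and $N(\eta,1)$ variables. We construct two-armed instances with $\rho(\theta)\to0$.

For $X\ge1$, let $x$, $\theta_2$ and $\theta_1$ have natural parameters $\log X$, $-X$ and $\log X+y$, where $y>0$. Then $V(x)=X+1$, $x-\theta_2\le3X$ and $d(\theta_2,x)\ge X^2/2$. Also $\theta_1-x=X(e^y-1)+y$, and $\tanh(y/2)\le y/2$ gives

$$
d(\theta_1,x)=X(1-e^y+ye^y)+\frac{y^2}{2}\ge\frac y2(\theta_1-x).
$$

Choose $y$ so that $d(\theta_1,x)=d(\theta_2,x)$. Then $y\to\infty$ as $X\to\infty$. The two partial derivatives of $C_{1,2}$ agree when $\bar\theta=x$, so this value of $\bar\theta$ corresponds to $\psi^*$. Hence

$$
\rho(\theta)=\frac{(\theta_1-x)(x-\theta_2)}{V(x)\,d(\theta_1,x)}\le\frac6y\longrightarrow0.
$$

**Remark 1.** A small index does not require arms that are easy to distinguish. For any $\lambda>0$, replacing $A$ by $\lambda A$ in Example 1 gives another exponential family. At the same natural parameters, $\Gamma^*$ is multiplied by $\lambda$ and $\rho(\theta)$ is unchanged.

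## 3 The Convergence Rate of KKT-Tracking

In this section the means are known. Section 3.1 gives a bound that is uniform over instances, and Section 3.2 determines the convergence exponent. Proofs are in Appendix A.

**Algorithm 1** KKT-Tracking [16]

1. Input: $\theta$ and $n_{t_0}\in[1,\infty)^K$ with integer sum $t_0$.
2. For $t=t_0,t_0+1,\dots$:
   - Choose any $(i_t,j_t)\in\arg\min_{i\in\mathcal I,j\in\mathcal J}C_{i,j}(n_t)$.
   - Set $h_t=h^{i_t,j_t}(n_t)$ and $n_{t+1}=n_t+h_t$.

The allocation $\psi_t=n_t/t$ follows the update $\psi_{t+1}=\psi_t+(h_t-\psi_t)/(t+1)$ of [16, Algorithm 3]. Starting the clock at $t_0$ avoids a first step of size one, which would set all but two coordinates to zero. The *standard start* is $n_K=(1,\dots,1)$.

We measure progress by the relative gap

$$
g_t=1-\Gamma(\psi_t)/\Gamma^*.
$$

Thus $tg_t$ is the number of samples by which the rule lags behind the optimal allocation. The experiments in [16] use $Q_t=\langle\mu_t,C(\psi^*)\rangle-\langle\mu^*,C(\psi_t)\rangle$, where $\mu_t$ records the frequencies of the selected pairs. We treat both measures.

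### 3.1 A bound that does not depend on the instance

**Theorem 3.1.** Suppose $\rho_{\mathcal F}\ge1$. For every $K$, $k$ and $\theta$, Algorithm 1 with the standard start satisfies

$$
g_t\le\frac{5K(2+\log t)}{t}\qquad\text{for all }t\ge K.
$$

Relative accuracy $\varepsilon$ therefore takes $O((K/\varepsilon)\log(K/\varepsilon))$ iterations, however small the gaps between means or the optimal weights may be.

**Remark 2.** The bound is tight up to its logarithm. In a Gaussian instance, move all arms except the two at the boundary far away. Then $\Gamma^*$ tends to the two-armed value, while $K-2$ initial samples contribute nothing to that comparison. So $\sup_\theta g_t\ge(K-2)/t$.

**Remark 3.** The proof applies to any finite collection of positive, differentiable, nondecreasing functions that are homogeneous of degree one and satisfy (4), with $h_l=n_l\partial_lC/C$. The number of functions does not enter. It therefore also covers ranking and thresholding in the standard families. It covers Gaussian arms whenever the alternative set is a finite union of half-spaces, since each function then has the form $(\sum_l a_l^2/n_l)^{-1}$, whose logarithm is concave in $\log n$.

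### 3.2 The exact exponent

We first show that the rule never gives back more than a bounded number of samples over the second half of a run. This holds in every family. Write $f_t=\log(\Gamma^*/\Gamma(\psi_t))\ge g_t$.

**Proposition 3.2.** For every instance and all integers $s\ge t_0$ and $T$ with $T/2\le s\le T$,

$$
f_T\le f_s+c_K/T,\qquad c_K=5K\,2^{2^K}.
$$

**Theorem 3.3** (Upper bound). Consider any family, instance and start. If $0<\gamma\le1$ and $\gamma<2\rho(\theta)$, then $g_t$ and $Q_t$ are $O(t^{-\gamma})$. In particular, both are $O(1/t)$ on every instance of every standard family.

The factor two arises because Lemma 2.1 is used twice. Applied at $\psi_t$, it bounds the progress of one step. Applied at $\psi^*$, it bounds the gap from below in terms of the distance to $\psi^*$.

**Theorem 3.4** (Lower bound).

(i) If $2\rho_{\mathcal F}<\gamma\le1$, there are an instance with $2\rho(\theta)<\gamma$ and a start for which $t^{2\rho(\theta)}g_t$ and $t^{2\rho(\theta)}Q_t$ converge to positive limits.

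(ii) If $K=2$ and $\rho(\theta)<1/2$, these limits exist and are positive from every initial allocation that is sufficiently close, but not equal, to $\psi^*$.

(iii) Every family has an instance with $\limsup_t tg_t>0$.

Together, the two theorems give the exponent of the family.

**Corollary 3.5.** The supremum of all $\gamma\ge0$ such that $g_t=O(t^{-\gamma})$ for every $K$, $k$, instance and start in $\mathcal F$ is

$$
\min\{1,\,2\rho_{\mathcal F}\}.
$$

The $1/t$ conjecture is true if $\rho_{\mathcal F}>1/2$ and false if $\rho_{\mathcal F}<1/2$.

For the family in Example 1, no positive exponent is valid for all instances, even with two arms. When $\rho(\theta)<1/4$, those instances converge more slowly than $1/\sqrt t$.

## 4 Top-k Arm Identification with Unknown Means

The KKT-TS algorithm [16, Algorithm 2] replaces $\theta$ by an estimate $\tilde\theta_t$ and draws one arm at random from the resulting vector $h_t$. Now $n_t$ counts actual samples. We begin with one sample per arm and add forced exploration in the style of [8]: when $\min_i n_{t,i}<\sqrt t$, a least-sampled arm is played. Any arm may be played if the estimate leaves $h_t$ undefined. The gap $g_t$ is still evaluated at the true means.

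**Assumption 1.** The estimates are $\tilde\theta_{t,i}=\Theta_i(t,n_{t,i})$, where the array $\Theta$ is independent of the coins used to select arms, and almost surely

$$
\max_i\ \max_{\sqrt{t/2}\le n\le t}\sqrt n\,|\Theta_i(t,n)-\theta_i|=O(\log t).
$$

This holds for sample means. It also holds for posterior samples under independent priors with positive continuous probability densities; see Appendix A.9.

Let $Z_t$ be $\Gamma(n_t)$ computed from the sample means. Put $L=\log(1/\delta)$ and $\tau_\delta=\inf\{t:Z_t>\beta(t,\delta)\}$, where $\beta(t,\delta)=L+O(\log t)$ uniformly in $\delta$. This includes the $\delta$-correct threshold of [16, Lemma 4.1].

**Theorem 4.1.** Suppose Assumption 1 holds.

(i) For every family and instance, and every $0<\gamma<\min\{1/2,2\rho(\theta)\}$, almost surely

$$
g_t=O(t^{-\gamma})\qquad\text{and}\qquad\tau_\delta=L/\Gamma^*+O(L^{1-\gamma})\quad\text{as }\delta\to0.
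$$

(ii) If $K=2$ and $\rho(\theta)<1/4$, then with positive probability

$$
\frac{\tau_\delta-L/\Gamma^*}{L^{1-2\rho(\theta)}}
$$

converges to a positive limit as $\delta\to0$.

In the standard families the remainder is thus at most $L^{1/2+o(1)}$. In the family of Example 1, its exponent can be arbitrarily close to one.

## 5 Conclusion

One index of the reward family determines the worst-case convergence exponent of KKT-Tracking. In the standard families the rule stays a bounded number of samples behind the optimal allocation on each instance, and $O(K\log t)$ samples behind it uniformly over instances. In other families it can be arbitrarily slow on the polynomial scale.

Three questions remain. When $\rho_{\mathcal F}=1/2$, we obtain every exponent below one but do not decide whether one is attained. The constant $c_K$ is doubly exponential, and we do not know whether the logarithm in Theorem 3.1 can simply be deleted. Finally, Theorem 4.1 concerns sample paths and uses forced exploration. It does not bound the expected stopping time.

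## References

[1] K. J. Arrow, H. B. Chenery, B. S. Minhas, and R. M. Solow. Capital-labor substitution and economic efficiency. *Review of Economics and Statistics*, 43(3):225–250, 1961.

[2] A. Bandyopadhyay, S. Juneja, and S. Agrawal. Optimal top-two method for best arm identification and fluid analysis. arXiv:2403.09123, 2024.

[3] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25(3):463–483, 1954.

[5] R. Degenne, W. M. Koolen, and P. Ménard. Non-asymptotic pure exploration by solving games. *Advances in Neural Information Processing Systems*, 32, 2019.

[6] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

[7] D. A. Freedman. Bernard Friedman's urn. *Annals of Mathematical Statistics*, 36(3):956–970, 1965.

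[8] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. In *Conference on Learning Theory*, 2016.

[9] M. Goldberger and N. Rudi. A simple and general approach to top-$k$ selection. arXiv:2610.26407, 2026.

[10] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *Conference on Learning Theory*, 2019.

[11] T. Koren and S. Segal. Open problem: Tight convergence of SGD in constant dimension. In *Conference on Learning Theory*, 2020.

[12] P. Ménard. Gradient ascent for active exploration in bandit problems. arXiv:1905.08165, 2019.

[13] C. Qin and W. You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319.

[14] D. Russo. Simple Bayesian algorithms for best-arm identification. *Operations Research*, 68(6):1625–1647, 2020.

[15] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *International Conference on Machine Learning*, 2013.

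[16] Z. Wang, S. Yang, and W. You. Optimality conditions and algorithms for top-$k$ arm identification. arXiv:2205.12086v1, 2022.

[17] W. You, C. Qin, Z. Wang, and S. Yang. Information-directed selection for top-two algorithms. In *Conference on Learning Theory*, 2023.

## Appendix

## A Proofs

Throughout, $w=\psi^*$.

### A.1 Facts about the exponential family

Since $\partial_xd(\theta,x)=(x-\theta)/V(x)$,

$$
d(\theta,x)=(\theta-x)^2U(\theta,x),\qquad U(\theta,x)=\int_0^1\frac{1-s}{V(x+s(\theta-x))}\,ds.
$$

The function $U$ is smooth and positive. With $q=n_i/(n_i+n_j)$ and $U_l=U(\theta_l,\bar\theta)$, substitution gives

$$
C_{i,j}(n)=\frac{n_in_j(\theta_i-\theta_j)^2}{n_i+n_j}\big[(1-q)U_i+qU_j\big],\qquad
r_{i,j}(n)=\frac1{V(\bar\theta)}\left[\frac q{U_i}+\frac{1-q}{U_j}\right].\tag{5}
$$

Both brackets are smooth and positive for $q\in[0,1]$. Hence $r_{i,j}$ has a positive lower bound over all ratios and all mean vectors near $\theta$. Also, replacing $\theta$ by a nearby $\theta'$ multiplies $C_{i,j}(n)$ by $1+O(\|\theta'-\theta\|)$, uniformly in $n$.

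### A.2 Proof of Lemma 2.1

Let $s=\log(n_i/n_j)$ and $x=\bar\theta$, so that $e^s=(x-\theta_j)/(\theta_i-x)$. Then

$$
\frac{ds}{dx}=\frac{\theta_i-\theta_j}{(\theta_i-x)(x-\theta_j)},\qquad
\frac{d}{dx}\log\frac{d(\theta_j,x)}{d(\theta_i,x)}=\frac1{V(x)}\left[\frac{\theta_i-x}{d(\theta_i,x)}+\frac{x-\theta_j}{d(\theta_j,x)}\right].
$$

Since $h_i/h_j=e^sd(\theta_i,x)/d(\theta_j,x)$, it follows that

$$
\frac d{ds}\log\frac{h_i}{h_j}=1-r_{i,j}.\tag{6}
$$

Regard $C_{i,j}$ as a function of its two coordinates and set $\varphi(s)=\log C_{i,j}(e^s,1)$. Then $\varphi'(s)=h_i$. Let $y=\log(m_i/m_j)-s$. By (6), for $u$ between $0$ and $y$, the derivative $\varphi'(s+u)$ is at most $h_ie^{\alpha u}/(h_ie^{\alpha u}+h_j)$ if $u\ge0$, and at least this quantity if $u\le0$. In either case,

$$
\varphi(s+y)-\varphi(s)\le\int_0^y\frac{h_ie^{\alpha u}}{h_ie^{\alpha u}+h_j}\,du.
$$

The integral equals $\alpha^{-1}\log(h_ie^{\alpha y}+h_j)$ for $\alpha>0$, and $h_iy$ for $\alpha=0$. By homogeneity, $C_{i,j}(m)/C_{i,j}(n)=(m_j/n_j)e^{\varphi(s+y)-\varphi(s)}$. This gives (3) and (4). ∎

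The selected pair has $C_{i_t,j_t}(\psi_t)=\Gamma(\psi_t)$ and $C_{i_t,j_t}(v)\ge\Gamma(v)$. So whenever (3) applies to this pair between $\psi_t$ and a positive $v\in\Sigma_K$,

$$
\sum_lh_{t,l}\left(\frac{v_l}{\psi_{t,l}}\right)^\alpha\ge\left(\frac{\Gamma(v)}{\Gamma(\psi_t)}\right)^\alpha.\tag{7}
$$

The case $\alpha=1$ always applies.

### A.3 Proof of Proposition 2.2

Under (a), $V(x+s(\theta-x))\ge(1-s)V(x)$. So $U(\theta,x)\le1/V(x)$, and (5) gives $r\ge1$.

Under (b), let $F_l(z)=d(\theta_l,e^z)$. Then $|F_l'(z)|=|e^z-\theta_l|\,e^z/V(e^z)$. The second derivative of $\log|e^z-\theta_l|$ is $-\theta_le^z/(e^z-\theta_l)^2<0$. Hence $|F_l'|$ is log-concave on each side of $\log\theta_l$. The integral of a log-concave function from an endpoint is log-concave, so the same holds for $F_l$.

For $\theta_j<e^z<\theta_i$, the ratio $F_j'/F_j$ is therefore nonincreasing and $|F_i'|/F_i$ is nondecreasing. At $\bar\theta=e^z$,

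$$
\frac{h_i}{h_j}=\frac{(\bar\theta-\theta_j)F_i}{(\theta_i-\bar\theta)F_j}=\frac{F_j'/F_j}{|F_i'|/F_i}.
$$

This is nonincreasing in $z$, and hence in $n_i/n_j$. By (6), $r\ge1$. ∎

### A.4 Comparing an iterate with later iterates

Call times $a<b<c$ a *monotone triple* if, for every $l$, the sequence $\psi_{a,l},\psi_{b,l},\psi_{c,l}$ is monotone. The direction may depend on $l$.

**Lemma A.1.** Let $n_{t+1}=n_t+\xi_t$ with arbitrary $\xi_t\in\Sigma_K$. For $b<c$, put $\ell=\log(c/b)$ and $S_l=\sum_{t=b}^{c-1}\xi_{t,l}/n_{t,l}$. Then

$$
\langle\psi_b,S\rangle\le(1+K/b)\ell.
$$

If $a<b<c$ is a monotone triple, then $\langle\psi_a,S\rangle\le(1+2K/a)\ell$.

*Proof.* Fix $l$, and put $m=c\psi_{b,l}$ and $\varphi(u)=(m/u-1)_+$. Since $\varphi$ is nonincreasing and the increments are at most one,

$$
\sum_{t=b}^{c-1}\xi_{t,l}\left(\frac m{n_{t,l}}-1\right)\le\int_{n_{b,l}}^\infty\varphi(u)\,du+\varphi(n_{b,l})=m\ell-(m-n_{b,l})+\frac cb-1.
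$$

Summing over $l$ gives $c\langle\psi_b,S\rangle\le c\ell+K(c/b-1)$. The first claim follows from $1-b/c\le\ell$.

For the second claim, write

$$
\langle\psi_a,S\rangle=\langle\psi_b,S\rangle+\sum_l(\psi_{a,l}-\psi_{b,l})(S_l-\ell).
$$

The inequalities $\log(1+y)\le y\le(1+y)\log(1+y)$ give

$$
\log\frac{n_{c,l}}{n_{b,l}}\le S_l\le\left(1+\frac1{n_{b,l}}\right)\log\frac{n_{c,l}}{n_{b,l}}.
$$

If coordinate $l$ is nondecreasing along the triple, then $S_l\ge\ell$ and its term is nonpositive. If it is nonincreasing, then $S_l-\ell\le\ell/n_{b,l}$ and $0\le\psi_{a,l}-\psi_{b,l}\le n_{b,l}/a$. Its term is then at most $\ell/a$. ∎

Let $\bar f_{b,c}$ be the average of $f_b,\dots,f_{c-1}$ with weights proportional to $1/t$. For Algorithm 1, inequality (7) with $\alpha=1$ yields

$$
\langle\psi_a,S\rangle\ge\sum_{t=b}^{c-1}\frac{e^{f_t-f_a}}t\ge(1+\bar f_{b,c}-f_a)\sum_{t=b}^{c-1}\frac1t.
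$$

The last sum is at least $\ell$. Lemma A.1 therefore gives

$$
\bar f_{b,c}\le f_b+K/b\quad\text{for all }b<c,\tag{8}
$$

$$
\bar f_{b,c}\le f_a+2K/a\quad\text{for every monotone triple}.\tag{9}
$$

The next lemma is a weighted form of the argument in [15].

**Lemma A.2.** Let $s_0=\lceil T/2\rceil$ and $\kappa\ge0$. If a nonnegative sequence satisfies $\bar f_{s,T+1}\le f_s+\kappa$ for $s_0\le s\le T$, then

$$
f_T\le\frac3T\sum_{t=s_0}^Tf_t+\kappa(2+\log T).
$$

*Proof.* Put $M_s=\bar f_{s,T+1}$ and $\Lambda_s=\sum_{t=s}^T1/t$. For $s<T$, we have $\Lambda_sM_s=f_s/s+\Lambda_{s+1}M_{s+1}$ and $f_s\ge M_s-\kappa$. Since $\Lambda_{s+1}\ge(T-s)/T$,

$$
M_{s+1}\le M_s+\frac\kappa{s\Lambda_{s+1}}\le M_s+\kappa\left(\frac1s+\frac1{T-s}\right).
$$

Sum over $s_0\le s<T$, and use $M_T=f_T$ and $s_0\Lambda_{s_0}\ge(T/2)\log2\ge T/3$. ∎

### A.5 Proof of Theorem 3.1

By (4), $f_t\le\sum_lh_{t,l}\log(tw_l/n_{t,l})$. The sum of the right side over $t$ is the regret of Laplace's predictor against $w$, which we bound directly.

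Let $p_l=n_{T+1,l}-1$ and $P=\sum_lp_l=T+1-K$. On the interval $[n_{t,l}-1,n_{t+1,l}-1]$ we have $u\le n_{t,l}$. Therefore

$$
\sum_{t=K}^Th_{t,l}\log n_{t,l}\ge\int_0^{p_l}\log u\,du=p_l\log p_l-p_l.
$$

Jensen's inequality gives $\sum_lp_l\log(w_l/p_l)\le-P\log P$. It follows that

$$
\sum_{t=K}^Tf_t\le\int_K^{K+P}\log u\,du-P\log P+P
=K\log\frac{K+P}K+P\log\left(1+\frac KP\right)\le K(1+\log T).
$$

For $T\ge2K$, inequality (8) allows $\kappa=2K/T$ in Lemma A.2. Thus $g_T\le f_T\le K(7+5\log T)/T$. For $T<2K$, the stated bound exceeds one. ∎

### A.6 Proof of Proposition 3.2

Set $\kappa=4K/T$ and $a_0=s$. Given $a_m$, stop if $f_T\le f_{a_m}+\kappa$. Otherwise let $a_{m+1}$ be one more than the last $t\in[a_m,T]$ with $f_t\le f_{a_m}+\kappa$. Then $a_m<a_{m+1}\le T$, and

$$
f_t>f_{a_m}+\kappa\quad\text{for all }t\in[a_{m+1},T].
$$

By (9), no three of the times $a_m$ form a monotone triple.

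The Erdős–Szekeres theorem states that any sequence of $N^2+1$ real numbers has a monotone subsequence of length $N+1$. Applying it to each coordinate in turn, any $2^{2^K}+1$ times contain a monotone triple. So the construction produces at most $2^{2^K}$ times.

Finally, $\Gamma(n_t)$ is nondecreasing, so $f_{t+1}\le f_t+1/t$. Hence $f_{a_{m+1}}\le f_{a_m}+\kappa+2/T$. Adding these bounds gives $f_T\le f_s+2^{2^K}(4K+2)/T\le f_s+c_K/T$. ∎

### A.7 Proof of Theorem 3.3

For $0<\rho<1$ and $\alpha=1-\rho$, define $\Phi(n)=\sum_lw_l^\alpha n_l^\rho$. By the weighted AM–GM inequality, $\Phi\le1$ on $\Sigma_K$, with equality only at $w$.

**Step 1: convergence.** By Appendix A.1, we may choose $\rho$ below $r_{i,j}$ for all pairs and ratios. Then (7) gives $\sum_lh_{t,l}(w_l/n_{t,l})^\alpha\ge t^{-\alpha}$. Comparing with an integral as in Appendix A.5 gives $\sum_{t<T}h_{t,l}n_{t,l}^{-\alpha}\le n_{T,l}^\rho/\rho$. Consequently,

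$$
\Phi(n_T)\ge\rho\sum_{t=t_0}^{T-1}\sum_lh_{t,l}\left(\frac{w_l}{n_{t,l}}\right)^\alpha\ge T^\rho-t_0^\rho.\tag{10}
$$

So $\Phi(\psi_T)\to1$, and $\psi_T\to w$.

**Step 2: a recursion near the optimum.** Now choose $\rho$ and $\gamma'$ with $\gamma<\gamma'<2\rho$ and $\rho<\min\{1,\rho(\theta)\}$. Use this $\rho$ in $\Phi$, and put $D_t=1-\Phi(\psi_t)$. For large $t$, only active pairs are selected, and (3) applies to every active pair between $\psi_t$ and $w$.

We have $\langle\nabla\Phi(\psi_t),\psi_t\rangle=\rho(1-D_t)$. By (7), $\langle\nabla\Phi(\psi_t),h_t\rangle\ge\rho e^{\alpha f_t}\ge\rho(1+\alpha f_t)$. Taylor's formula gives

$$
D_{t+1}\le D_t-\frac\rho t(D_t+\alpha f_t)+O(t^{-2}).
$$

Next apply (3) with base point $w$, average with weights $\mu^*$, and use (1):

$$
e^{-\alpha f_t}\le\sum_{i,j}\mu^*_{i,j}\left(\frac{C_{i,j}(\psi_t)}{\Gamma^*}\right)^\alpha\le\sum_lw_l^\rho\psi_{t,l}^\alpha.
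$$

Both $D_t$ and $1-\sum_lw_l^\rho\psi_{t,l}^\alpha$ equal

$$
(1+o(1))\frac{\alpha\rho}2\sum_l\frac{(\psi_{t,l}-w_l)^2}{w_l}.
$$

Hence $\alpha f_t\ge1-e^{-\alpha f_t}\ge(1-o(1))D_t$. Since $\gamma'<2\rho$, there are constants $c,B>0$ such that, for large $t$,

$$
D_{t+1}\le\left(1-\frac{\gamma'}t\right)D_t-\frac{cf_t}t+\frac B{t^2}.\tag{11}
$$

**Step 3: the rate.** We have $\gamma\le1$ and $(t+1)^{-\gamma}\ge t^{-\gamma}(1-\gamma/t)$. Induction in (11) therefore gives $D_t\le Mt^{-\gamma}$ for a sufficiently large $M\ge B/(\gamma'-\gamma)$. Summing (11) over $T/2\le t\le T$ yields $\sum_{T/2\le t\le T}f_t/t=O(T^{-\gamma})$. Some $s$ in this range thus has $f_s=O(T^{-\gamma})$, and Proposition 3.2 gives $g_T=O(T^{-\gamma})$.

Inactive pairs are selected finitely often, so $\langle\mu_t,C(w)\rangle=\Gamma^*+O(1/t)$. Also $\Gamma(\psi_t)\le\langle\mu^*,C(\psi_t)\rangle\le\Gamma^*$, where the upper bound follows from (1) and (3) with $\alpha=1$. Hence $0\le Q_t\le\Gamma^*g_t+O(1/t)$. ∎

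### A.8 Proof of Theorem 3.4

The following lemma allows noise, for use in Appendix A.9.

**Lemma A.3.** Fix $0<\rho<1/2$ and $B>0$. Suppose that, for $t\ge s$,

$$
(t+1)e_{t+1}=(t+1-\rho)e_t+\zeta_t+\nu_t,
$$

where the $\zeta_t$ are martingale differences with $|\zeta_t|\le1$. Suppose also that $|\nu_t|\le B(e_t^2+t^{-1/2}\log t)$ whenever $|e_t|\le1/B$. If $\varepsilon$ is small enough, $s$ is large enough given $\varepsilon$, and $\varepsilon\le|e_s|\le2\varepsilon$, then $t^\rho e_t$ converges to a nonzero limit with probability at least $1/2$.

*Proof.* Let $\pi_t=\prod_{u=s+1}^tu/(u-\rho)$. Then $\pi_t$ is within constant factors of $(t/s)^\rho$, and $\pi_tt^{-\rho}$ has a positive limit. Moreover,

$$
\pi_te_t=e_s+\sum_{u=s}^{t-1}\frac{\pi_{u+1}}{u+1}(\zeta_u+\nu_u).
$$

The martingale part has total variance $O(1/s)$. For large $s$, it converges and stays in $[-\varepsilon/4,\varepsilon/4]$ with probability at least $1/2$, by Doob's inequality.

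As long as $|\pi_ue_u|\le3\varepsilon$, the terms in $\nu_u$ have absolute sum $O(\varepsilon^2+s^{-1/2}\log s)$. This is at most $\varepsilon/4$ for small $\varepsilon$ and large $s$. By induction, $|\pi_te_t-e_s|\le\varepsilon/2$ for all $t$ on that event. Both series converge, and the limit of $\pi_te_t$ is nonzero. ∎

**Part (i).** Choose $\theta^-<x<\theta^+$ with $\rho:=r(\theta^+,\theta^-,x)<\gamma/2$. The ratio $d(\theta^+,x)/d(\theta^-,x)$ is continuous and strictly decreasing in $x$. After a small change of $x$, we may assume it equals $k/k'$ for positive integers $k,k'$. Take $k$ arms of mean $\theta^+$ and $k'$ arms of mean $\theta^-$.

Give each top arm weight $y/k$ and each bottom arm weight $(1-y)/k'$. Let $G(y)$ be the resulting value of $\Gamma$, and let $H(y)$ be the top arm's entry of $h^{i,j}$. Then

$$
G'(y)=\frac{d(\theta^+,\bar\theta)}k-\frac{d(\theta^-,\bar\theta)}{k'},\qquad(\log G)'(y)=\frac{H(y)-y}{y(1-y)}.
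$$

By symmetry and concavity, the optimum is the point $y^*$ at which $\bar\theta=x$. Thus $\rho(\theta)=\rho$ and $H(y^*)=y^*$. By (6), $H'(y^*)=1-\rho$. It follows that

$$
1-\frac{G(y^*+e)}{\Gamma^*}\sim\frac{\rho e^2}{2y^*(1-y^*)}\quad\text{as }e\to0.\tag{12}
$$

Start with equal counts within each group. The rule always selects a least-sampled arm from each group, so counts within a group differ by at most one. Let $y^*+e_t$ be the total share of the top arms. While $e_t$ is small,

$$
(t+1)e_{t+1}=(t+1-\rho)e_t+O(e_t^2+1/t).
$$

Choose the start as in Lemma A.3, with $\zeta_t=0$. Then $t^\rho e_t$ has a nonzero limit. Every pair is active, and every $C_{i,j}(\psi_t)$ equals $G(y^*+e_t)+O(1/t)$. Since $2\rho<1$, the claims for $g_t$ and $Q_t$ follow from (12).

**Part (ii).** With two arms, $Q_t=\Gamma^*g_t$ and the $O(1/t)$ terms are absent. So, with $\rho=\rho(\theta)$,

$$
e_{t+1}=e_t\left(1-\frac{\rho+O(e_t)}{t+1}\right).
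$$

If the initial $e$ is small and nonzero, every factor lies in $(0,\,1-\rho/(2t+2)]$. Then $e_t$ decays polynomially and $\sum|e_t|/(t+1)<\infty$. Hence $t^\rho e_t$ has a nonzero limit, and (12) applies. This argument also allows the clock to start at zero, as it does in [16, Algorithm 3].

**Part (iii).** Take $k=1$ and $K=3$, with the two bottom arms tied. Since $\psi_t\to w$, each late step adds at least some $c>0$ to one bottom arm. At one of any two consecutive late times, the bottom counts therefore differ by at least $c/2$. Lowering the larger count to the smaller leaves $\Gamma(n_t)$ unchanged. So $\Gamma(n_t)\le(t-c/2)\Gamma^*$ infinitely often. ∎

### A.9 Proof of Theorem 4.1

We first verify Assumption 1 for the two estimates named in Section 4. For the mean $\hat\theta$ of the first $n$ rewards of an arm, it follows from the law of the iterated logarithm.

For posterior samples, draw $\Theta_i(t,n)$ from the posterior given those $n$ rewards. Its density at $\lambda$ is proportional to the prior density times $e^{-nd(\hat\theta,\lambda)}$. The normalizing constant is at least $c/\sqrt n$. The divergence is locally quadratic and increases away from $\hat\theta$. So the posterior mass of $\{|\lambda-\hat\theta|>\log t/\sqrt n\}$ is $O(\sqrt n\,e^{-c\log^2t})$ for $\sqrt{t/2}\le n\le t$. The Borel–Cantelli lemma gives the assumption.

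Now condition on $\Theta$. Let $\xi_t$ be the indicator vector of the sampled arm, and let $h_t$ be its conditional mean given the past. Put $\eta_t=t^{-1/2}\log t$.

**Step 1: convergence.** There are at most $K\sqrt T$ forced rounds up to time $T$. For large $t$, some round in $[t/2,t]$ is therefore unforced, and $\min_in_{t,i}\ge\sqrt{t/2}$. Thus $\tilde\theta_t\to\theta$. By Appendix A.1, inequality (7) holds in late unforced rounds up to a factor $1+O(\|\tilde\theta_t-\theta\|)$.

Take $0<\rho<1/2$ below all the indices $r_{i,j}$ near $\theta$, and let $X_t=\sum_l\xi_{t,l}(w_l/n_{t,l})^\alpha$. Since $\sum_tX_t^2\le K\sum_mm^{-2\alpha}<\infty$, the sum of the $X_t$ minus their conditional means converges almost surely. These means are at least $(1-o(1))t^{-\alpha}$ in unforced rounds. As in (10),

$$
\Phi(n_T)\ge\rho\sum_{t<T}X_t\ge(1-o(1))T^\rho.
$$

So $\psi_t\to w$ almost surely. Forced rounds then cease, and $\|\tilde\theta_t-\theta\|=O(\eta_t)$.

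**Step 2: the average gap.** Choose $\rho$ and $\gamma'$ as in Step 2 of Appendix A.7. That calculation now gives, for large $t$,

$$
D_{t+1}\le\left(1-\frac{\gamma'}t\right)D_t-\frac{cf_t}t+\frac{\zeta_t+O(\eta_t)}t.
$$

Here $\zeta_t=\langle\nabla\Phi(\psi_t),h_t-\xi_t\rangle$ when $\psi_t$ is in a fixed small neighborhood of $w$, and $\zeta_t=0$ otherwise. These are bounded martingale differences.

Multiply by $(t+1)^\gamma$ and sum, using $(t+1)^\gamma(1-\gamma'/t)\le t^\gamma$. Both error series converge almost surely because $\gamma<1/2$. Hence $\sum_tt^{\gamma-1}f_t<\infty$, and

$$
\frac1T\sum_{T/2\le t\le T}f_t=O(T^{-\gamma}).\tag{13}
$$

**Step 3: the current gap.** Fix $s\le T\le2s$, and work on the event $\min_l\psi_{s,l}\ge\min_lw_l/2$, which is determined at time $s$. For $s\le t\le T$,

$$
\sum_l(\xi_{t,l}-h_{t,l})\frac{\psi_{s,l}}{n_{t,l}}=\sum_l(\xi_{t,l}-h_{t,l})\frac{\psi_{s,l}-\psi_{t,l}}{n_{t,l}}=O\left(\frac{T-s}{s^2}\right).
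$$

These are martingale differences. By Azuma's inequality and the Borel–Cantelli lemma, their sum is almost surely $O((T-s+1)^{3/2}s^{-2}\log s)$, uniformly over such $s$ and $T$. Dividing by $\sum_{t=s}^T1/t$ leaves $O(\eta_T)$.

Lemma A.1 applies to the realized $\xi_t$. The derivation of (8) therefore gives $\bar f_{s,T+1}\le f_s+O(\eta_T)$. Lemma A.2 and (13) yield $f_T=O(T^{-\gamma})$.

By Appendix A.1 and the law of the iterated logarithm,

$$
Z_t=t\Gamma^*(1-g_t)+O(\sqrt t\log t).\tag{14}
$$

So $Z_t=t\Gamma^*+O(t^{1-\gamma})$, and its first crossing of $L+O(\log t)$ occurs at $L/\Gamma^*+O(L^{1-\gamma})$. This proves (i).

**Step 4: the lower bound.** Let $K=2$, $\rho=\rho(\theta)<1/4$ and $e_t=\psi_{t,1}-w_1$, with arm 1 the top arm. For large $t$ and small $e_t$, the round is unforced and

$$
h_{t,1}=w_1+(1-\rho)e_t+O(e_t^2+\eta_t).
$$

Given $\Theta$, these thresholds and constants are deterministic. Thus Lemma A.3 applies with $\zeta_t=\xi_{t,1}-h_{t,1}$.

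Since $e_t\to0$, the process has $|e_t|<\varepsilon$ at arbitrarily late times. From such a state, sampling arm 1 repeatedly brings $e_t$ into $[\varepsilon,2\varepsilon]$ after finitely many rounds, and this happens with positive probability. By Lemma A.3 and (12), with positive probability $t^{2\rho}g_t$ converges to some $Y>0$.

Since $2\rho<1/2$, equation (14) then gives $Z_t=\Gamma^*\big(t-(Y+o(1))t^{1-2\rho}\big)$. Therefore

$$
\tau_\delta=\frac L{\Gamma^*}+(Y+o(1))\left(\frac L{\Gamma^*}\right)^{1-2\rho},
$$

which proves (ii). ∎
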